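# TIGHT APPROXIMATION OF MINIMUM MULTICAST CONGESTION IN QUASI-POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum multicast congestion problem, each of $k$ terminal sets in an undirected unit-capacity network with $m$ edges must be connected by a tree, and the largest number of trees on an edge is to be minimized. Randomized rounding loses an additive term of order up to $\ln m$ and gives the approximation ratio $O(\ln m/\ln\ln m)$. We present a randomized algorithm with quasi-polynomial running time that achieves congestion $\mathrm{OPT}\cdot(\ln\ln\ln m)^{O(1)}+O(\ln\ln m)$, where OPT is the integral optimum. Its approximation ratio is $O(\ln\ln m/\ln\ln\ln m)$. By a known hardness result, this ratio is optimal up to a constant factor unless NP has randomized quasi-polynomial algorithms.

**Keywords.** Combinatorial optimization, approximation algorithms, multicast routing.

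**Mathematics Subject Classification.** 68W25, 90C27.

## 1. Introduction

Let an undirected graph $G=(V,E)$ describe a communication network. A *multicast request* is a set $S\subseteq V$ of *terminals* that must receive the same data, and it is served by a tree of $G$ containing $S$. Once a tree has been chosen for each of several requests, the *congestion* of an edge is the number of trees using it. The minimum multicast congestion problem asks for trees that minimize the largest congestion. If all requests have two terminals, this is the classical NP-hard congestion minimization problem for paths.

### 1.1. Previous work

Raghavan and Thompson [22] obtained the ratio $O(\ln m/\ln\ln m)$ for paths by randomized rounding. Vempala and Vöcking [25] and Carr and Vempala [6] carried the method over to multicast requests, and Jansen and Zhang [15] gave a combinatorial algorithm. Our starting point is the main theorem of Baltz and Srivastav [3, Th. 2.3]. With $O(k\varepsilon^{-2}\ln k\ln m)$ calls to an $r$-approximate Steiner tree algorithm, it yields congestion at most
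$$(1+\varepsilon)r\,\mathrm{OPT}_f+\begin{cases}O\big(\sqrt{r\,\mathrm{OPT}_f\ln m}\,\big)&\text{if } r\,\mathrm{OPT}_f\ge\ln m,\\[2pt] O\Big(\dfrac{\ln m}{1+\ln(\ln m/(r\,\mathrm{OPT}_f))}\Big)&\text{otherwise,}\end{cases}$$
where $\mathrm{OPT}_f$ is the fractional optimum. Later work has addressed the speed of the fractional computation [20] and lowered $r$ to $\ln4+\varepsilon$ [5] and slightly below [26]. Neither development affects the rounding error. To our knowledge, $O(\ln m/\ln\ln m)$ is the best published ratio, even for paths and even in quasi-polynomial time. Andrews *et al.* [2] proved a lower bound of $\Omega(\ln\ln m/\ln\ln\ln m)$ for paths. It rests on a randomized quasi-polynomial gap reduction, so it applies to quasi-polynomial algorithms as well.

Smaller congestion is attainable when all paths are short, by the local lemma (Leighton, Rao and Srinivasan [18]). It is also attainable when only an inverse polylogarithmic part of the demand has to be served. This was shown by Rao and Zhou [23] for highly connected graphs, and by Andrews [1], Chuzhoy [11] and Chalermsook *et al.* [7] for general graphs.

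### 1.2. Our results

Theorem 2.1 replaces $\ln m$ in the rounding error by $\ln\ln m$, at the price of a factor $(\ln\ln\ln m)^{O(1)}$ in the leading term. The resulting ratio $O(\ln\ln m/\ln\ln\ln m)$ holds for all undirected unit-capacity networks and requests of any size, and it matches the lower bound of [2]. In contrast to [3], the running time is $\exp(\ln^{O(1)}m)$ and the guarantee refers to the integral optimum. We do not prove a polynomial time bound or a bound on the integrality gap for general networks.

In Section 2.2 we obtain both for networks in which small sets expand. There we round randomly, delete the overloaded parts, and reconnect the pieces with constant congestion. Section 2.3 shows how to make small sets expand by contracting sets in which routing is cheap. In Section 2.4 we treat the contracted sets recursively, in such a way that congestion does not accumulate over the levels.

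Several ideas are borrowed. The contraction of well-linked sets comes from [1, 11]. Routers, and the use of many disjoint well-linked sets to certify them, appear for fractional flows in Chuzhoy's work on sparsifiers [12]. Our tight sets adapt the tangles of Robertson and Seymour [24]. The random priorities of Section 2.2.2 follow [4, 16], and the region growing follows Leighton and Rao [17].

### 1.3. Notations

The input graph $G$ has $m$ edges, and the requests $S_1,\dots,S_k$ have at least two terminals each. OPT is the optimal *integral* congestion. Graphs are connected and may have parallel edges. A solution may assign any connected subgraph containing $S_i$ to request $i$, since it can be pruned to a tree. *Contracting* a vertex set means identifying its vertices and deleting loops; this cannot increase the optimum. Size parameters are assumed to exceed a suitable absolute constant.

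For a vertex set $X$, let $\partial X$ be the set of edges leaving $X$, and let $\mathrm{vol}(X)$ be the sum of its degrees. An endpoint *on* $e\in\partial X$ is located at the end of $e$ in $X$. To *route* pairs of endpoints in $X$ is to join them by walks in the subgraph induced by $X$. The congestion of walks counts all traversals.

A proper subset $X$ is *$\alpha$-linked* if, for every partition $X=A\cup B$, at least $\alpha\min\{|\partial X\cap\partial A|,|\partial X\cap\partial B|\}$ edges join $A$ and $B$. It is a *$q$-router* if any disjoint pairs of boundary edges can be routed in $X$ with congestion $q$. It is a *fractional $q$-router* if this can be done by unit flows. All these sets are connected. Integrality of flows and greedy edge colouring give two facts.

**(P1)** In an $\alpha$-linked set, two placements of equally many endpoints, each with at most $t$ per boundary edge, can be matched by paths of congestion $\lceil t/\alpha\rceil$.

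**(P2)** In a $q$-router, pairs with at most $t$ endpoints per boundary edge can be routed with congestion $2tq$.

For $\mu,t\ge1$ put
$$\gamma(\mu,t):=\mu+\frac{t}{\ln(2+t/\mu)}.$$
For every constant $A\ge 1$ there is a constant $A'$ such that
$$(eA\mu/b)^b\le\exp(-At)\qquad\text{for } b\ge A'\gamma(\mu,t).\tag{1}$$
The left side bounds the probability that a sum of independent 0/1 variables with mean at most $A\mu$ reaches $b$. The outputs of our randomized subroutines can be checked, so repetition makes their failure probabilities negligible.

## 2. Approximation algorithms

### 2.1. LP formulation and tools

The LP relaxation assigns to every request a probability distribution on its trees and minimizes the largest expected congestion. A constant factor approximation can be computed in polynomial time, and the rounded solution of [3] has congestion $O(\gamma(\mathrm{OPT},\ln m))$. Our main result is the following.

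**Theorem 2.1.** *There is a randomized algorithm for the minimum multicast congestion problem that runs in time $\exp(\ln^{O(1)}m)\cdot k^{O(1)}$ and with high probability finds a solution of congestion*
$$O\left(q\,\mathrm{OPT}+\frac{\ln\ln m}{\ln\big(2+\frac{\ln\ln m}{q\,\mathrm{OPT}}\big)}\right),\qquad q=(\ln\ln\ln m)^{O(1)}.$$
*In particular, its approximation ratio is $O(\ln\ln m/\ln\ln\ln m)$.*

The proof uses three published tools.

**Theorem 2.2** (Chuzhoy [11]). *Let $X$ be $\alpha$-linked, $\alpha\le1$, and $|\partial X|\le z$. In randomized polynomial time, $\partial X$ can be partitioned into groups of size at most $\alpha^{-1}\ln^{O(1)}z$ such that any pairs with at most one endpoint per group can be efficiently routed in $X$ with congestion $O(1)$.*

Pairs with at most $t$ endpoints per group can then be routed with congestion $O(t)$. Indeed, split each pair lying within one group at an edge of the cyclically next group, and colour the pairs with $O(t)$ colours. If there is only one group, connectivity suffices. In particular, $X$ is an $\alpha^{-1}\ln^{O(1)}z$-router.

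**Theorem 2.3.** *Consider a graph with $O(N)$ edges.*

a) (Räcke [21]; Harrelson, Hildrum and Rao [14]) *One can compute in polynomial time a laminar family $\mathcal L$ of vertex sets, of depth $O(\ln N)$, with the following property. A multiset of vertex pairs, of which each $X\in\mathcal L$ separates at most $|\partial X|$, has a fractional routing of congestion $O(\ln^3N)$.*

b) (Chalermsook, Chuzhoy, Ene and Li [7]) *If the demands $\lambda\, d(s,t)$ have a fractional routing of congestion $1$, then a randomized polynomial algorithm joins every pair $s,t$ by $\lfloor\lambda\, d(s,t)/\ln^{O(1)}N\rfloor$ paths, with total congestion $O(1)$.*

Hence there is $\rho=\ln^{O(1)}N$ such that all pairs of a multiset can be joined by paths of congestion $O(1)$, provided that
$$\text{each } X\in\mathcal L\text{ separates at most } |\partial X|/\rho\text{ of the pairs.}\tag{2}$$

**Theorem 2.4** (Chekuri and Chuzhoy [8], together with [13]). *Given a graph and an integer $\nu$, a randomized polynomial algorithm finds a $\nu\times\nu$ grid minor or a tree decomposition of width $\nu^{O(1)}$.*

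We also use standard dynamic programming. If treewidth, maximum degree and the allowed congestion are at most $d$, the multicast problem can be solved exactly in time $(k+2)^{d^{O(1)}}$ times a polynomial. A state lists the requests on each edge incident to a bag. For each of these requests it records which vertices of the bag are already connected.

### 2.2. Rounding in locally expanding networks

**Theorem 2.5.** *There is an absolute constant $a\ge2$ with the following property. Let $H$ have at most $N$ edges, let $\Lambda\ge1$ and $\kappa:=(\Lambda\ln N)^a$, and suppose that*
$$\text{every cut with } s\le\kappa\text{ edges has a side of volume at most }\Lambda s.\tag{3}$$
*Let the edges be partitioned into connected sets, called bundles, of at most $u$ edges each. If the requests have a fractional solution of congestion at most $C$, where $C\ge1$, then a randomized polynomial algorithm finds a solution in which every bundle is met by $O(\gamma(uC,\ln\kappa))$ requests.*

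Put $\mu:=uC$. If $\mu\ge\ln N$, or if $H$ has fewer than $\kappa$ edges, independent rounding and (1) prove the theorem. We exclude both cases. Call a number *moderate* if it is at most $(\Lambda\ln N)^{O(1)}$, with an exponent independent of $a$. We choose $a$ last, so that $\kappa$ exceeds all moderate numbers that occur. Likewise, we choose an integer $b=O(\gamma(\mu,\ln\kappa))$ for which the left side of (1) is smaller than their reciprocals.

#### 2.2.1. *The repair network*

**Lemma 2.6.** *There is a moderate $g$ such that, for every integer $L$ with $5\Lambda g\le L\le\kappa$, we can construct:*

- *a graph $H^+$, obtained from $H$ by adding pairwise nonadjacent vertices called hubs;*
- *a partition of $E(H)$ into connected sets of $L$ to $3L$ edges, called territories;*
- *edge-disjoint access paths in $H^+$, one from each territory $A$ to a hub $h(A)$.*

*They have the following properties.*

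a) *A vertex $v$ of $H$ has at most $2\deg_H(v)$ edges to hubs. A hub $h$ serves at most $6\Lambda g\deg(h)/L$ territories.*

b) *A solution in $H^+$ with congestion $O(1)$ on the hub edges can be turned into a solution in $H$ by adding $O(1)$ to the congestion of each edge.*

*Proof.* Call $Y$ an *expander* if it is $\phi$-linked in the graph formed by $H[Y]$ and $\deg_H(v)$ pendant edges at each $v\in Y$. For a suitable $\phi=\Omega(1/(\Lambda\ln^2N))$, recursive splitting along approximately sparsest cuts [17] partitions any set $Y$ into expanders and cuts at most $\mathrm{vol}(Y)/(8\Lambda)$ edges.

Start with $U:=V(H)$. By a minimum cut computation, look for $Y\subseteq U$ with $|\partial Y|<\mathrm{vol}(Y)/(4\Lambda)$, and partition it into expanders. One part $Y'$ satisfies $|\partial Y'|\le\mathrm{vol}(Y')/(2\Lambda)$. Its volume is at least $\kappa$. Otherwise (3) would force its complement to have volume at most $\mathrm{vol}(Y')/2$, and $H$ would have fewer than $\kappa$ edges. Remove $Y'$ from $U$ and repeat. We end with disjoint expanders of volume at least $\kappa$ and a remainder $U$ in which every $Y\subseteq U$ has $|\partial Y|\ge\mathrm{vol}(Y)/(4\Lambda)$. Group the pendant edges of each expander by Theorem 2.2, and let $g$ bound the group sizes.

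To form the territories, regard each edge outside a spanning tree as pendant at one of its ends, and cut off subtrees from the bottom up. Let each territory spread one unit of flow evenly over the ends of its edges. A vertex $v$ receives at most $\deg(v)/L$. By the property of $U$, the flow in $U$ can be sent to the expanders with at most $4\Lambda/L$ on each edge. Then a vertex $v$ of an expander holds at most $5\Lambda\deg(v)/L$, which it spreads over its pendant edges. A group receives at most $1$, and an expander $Y$ at most $5\Lambda\,\mathrm{vol}(Y)/L$.

By integrality of flows, there are edge-disjoint paths from the territories to pendant edges in distinct groups. At most $\lceil5\Lambda\,\mathrm{vol}(Y)/L\rceil\le6\Lambda\,\mathrm{vol}(Y)/L$ of them end in $Y$. Create a hub for each expander $Y$, and attach to it one pendant edge of each group as well as the pendant edges where paths end. Its degree is at least $\mathrm{vol}(Y)/g$, which proves a).

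For b), arrange the edges that a request uses at a hub in a chain of pairs. Altogether, each group receives $O(1)$ endpoints, so Theorem 2.2 routes all pairs inside the expander. □

We fix $D:=\lceil\ln N\rceil$ and $L:=\lceil36\Lambda^2Dg\rho\rceil$, and let $\mathcal L$ be the family of Theorem 2.3 for $H^+$.

#### 2.2.2. *Reducing the terminal sets*

Sample $D$ trees per request from a fractional solution of congestion $O(C)$. Walk around each tree to obtain a *tour* that traverses each of its edges twice. With high probability, all tours together traverse the edges of any bundle at most $\sigma=O(\mu D)$ times, where $\sigma$ is an integer.

Put $w:=18\sigma L$. Cut every tour into *pieces* of $w$ to $2w$ traversals; a shorter tour is a single piece. In each tour, fix one occurrence of each terminal and thereby assign the terminal to one piece.

**Lemma 2.7.** *We can find subgraphs $H_i\supseteq S_i$ such that each bundle is met by at most $b$ of them and the following holds. If $H_i$ is disconnected, each of its components contains a terminal (its root) together with a piece of at least $w$ traversals to which that terminal is assigned (the tail of the root).*

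*Proof.* Give the pieces independent uniform priorities. Every terminal selects the piece of least priority among the $D$ pieces it is assigned to. If it is the last terminal assigned to that piece, it buys the whole piece. Otherwise it buys the subwalk to the next assigned terminal. Let $H_i$ consist of $S_i$ and the edges bought for request $i$.

When we follow bought subwalks from terminal to terminal, either the priority of the selected piece decreases or we advance within the same piece. So every component contains a terminal that bought a whole piece. If such a piece has fewer than $w$ traversals, it is a whole tour and $H_i$ is connected.

A given traversal is bought with probability at most $2/D$. The number of subgraphs meeting a bundle is therefore a sum of independent 0/1 variables with mean at most $2\sigma/D=O(\mu)$. It depends only on the pieces that meet the bundle and on the pieces of the same requests that share an assigned terminal with them. Hence each event that such a number exceeds $b$ shares variables with only a moderate number of the others. By (1), the local lemma applies, and the algorithm of Moser and Tardos [19] finds suitable priorities. □

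#### 2.2.3. *Connecting the roots*

It remains to connect the roots of each request for which $H_i$ is disconnected. In each of its tours, take the subwalks between consecutive roots and shorten them to paths. We call these paths *items*. Viewed as edges between roots, the items of a request form $D$ Hamiltonian paths. A *position* is a pair consisting of an item and one of its edges. Each bundle contains at most $\sigma$ positions.

A *zone* is formed as follows. Take a nonempty subpath of an item with at most $w+1$ edges, add the tail at each end of the item that it contains, and add all bundles met by these edges. Zones are connected. The total size of all zones containing a given edge is bounded by a moderate number $\Delta$.

For $X\in\mathcal L$, say that an edge of $H$ *belongs to* $X$ if the hub of its territory lies in $X$. A zone is *$X$-mixed* if some but not all of its edges belong to $X$. Let $F_X$ be the union of the $X$-mixed zones; it is a union of bundles. Boundaries of sets in $\mathcal L$ are taken in $H^+$.

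**Lemma 2.8.**

a) *We have $|F_X|\le6L\Delta|\partial X|$, and each edge lies in $O(\Delta\ln N)$ sets $F_X$.*

b) *If $e,e'\in F_X$ and exactly one of them belongs to $X'\in\mathcal L$, then one of them lies in $F_{X'}$.*

*Proof.* a) At most $2|\partial X|$ territories contain an edge of $\partial X$ or have one on their access path. Every other territory lies entirely on the side of its hub. Since zones are connected, each $X$-mixed zone contains one of the at most $6L|\partial X|$ edges of the exceptional territories. This gives the first bound. If $e\in F_X$, then $X$ contains the hub of one of the at most $\Delta$ edges sharing a zone with $e$. The second bound follows from the depth of $\mathcal L$.

b) Suppose that $e$ belongs to $X'$, that $e'$ does not, and that neither lies in $F_{X'}$. An $X$-mixed zone through $e$ then belongs entirely to $X'$, so $X\cap X'$ and $X'\setminus X$ are nonempty. An $X$-mixed zone through $e'$ has no edge belonging to $X'$, so $X\setminus X'$ is nonempty. This contradicts laminarity. □

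By a), there is a moderate $M\ge6L\Delta$ such that, for every $X$, at most $M|\partial X|$ pairs (position, $X'$) have their position in $F_X\cap F_{X'}$. Put $\pi:=1/(4\rho M)$.

**Algorithm 2.9** (ConnectRoots).

1. For each $X\in\mathcal L$ and each position in $F_X$, independently give the position an *$X$-mark* with probability $\pi$. Initially all positions are *live*.
2. For each $X\in\mathcal L$ in turn, and each item with a live $X$-marked position, *kill* the interval from the first to the last such position, both included.
3. For each request, select items forming a spanning tree on its roots by swap rounding, starting from weight $1/D$ on every item.
4. Call a bundle *overloaded* if at least $b$ selected items have a live position in it. From the selected items, delete all killed positions and all positions in overloaded bundles.
5. If an item has lost a position, also discard its remaining maximal subpaths with fewer than $w$ edges. The maximal missing subpaths are the *gaps*.
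6. Give each end of a gap a *window*. This is the tail of the root if the item ends there, and the adjacent $w$ retained edges otherwise. Match the windows to distinct territories with which they share an edge.
7. For each gap, add the territories of its two windows, their access paths, and a path in $H^+$ between their hubs.

Swap rounding [9, Th. 1.1], performed independently for different requests, selects all items of any given set $I$ with probability at most $D^{-|I|}$.

In step 6 a tail counts as a single window, which serves at most $2D$ gaps. The matching exists by Hall's theorem. Indeed, each window has at least $w/2$ distinct edges and each edge lies in at most $3\sigma$ windows. So any $j$ windows cover at least $jw/(6\sigma)=3Lj$ edges and meet at least $j$ territories.

**Lemma 2.10.** *With high probability, the pairs of hubs in step 7 satisfy (2).*

*Proof.* First let $|\partial X|\le\kappa$. By (3), on one side of this cut the vertices of $H$ have volume at most $\Lambda|\partial X|$ in $H$. By Lemma 2.6 a), the hubs on that side have total degree at most $|\partial X|+2\Lambda|\partial X|\le3\Lambda|\partial X|$. The number of pairs with an end at these hubs is therefore at most
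$$2D\cdot\frac{6\Lambda g}{L}\cdot3\Lambda|\partial X|\le\frac{|\partial X|}{\rho}.$$

Now let $|\partial X|>\kappa$. We claim:
$$\text{a gap whose hubs are separated by } X\text{ contains a position in } F_X\text{ that is marked or in an overloaded bundle.}\tag{4}$$
Killed intervals are nested or disjoint, because their ends were live when they were chosen. The positions deleted in step 4 thus split into *blocks*: maximal killed intervals and single live positions. Let $e_j,e_j'$ be the first and last edge of the $j$th block of the gap. Let $f,f'$ be edges that the two windows share with their territories. In the sequence
$$f,\ e_1,\ e_1',\ \dots,\ e_s,\ e_s',\ f'$$
there are two consecutive edges of which exactly one belongs to $X$. If they are $e_j,e_j'$, they are the marked ends of a killed interval, and Lemma 2.8 b) puts one of them in $F_X$. Otherwise they lie in a common zone by steps 5 and 6, and this zone is $X$-mixed. This proves (4).

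The expected number of marks in $F_X$ is at most $|\partial X|/(4\rho)$. Since $|\partial X|>\kappa$, Chernoff's bound shows that there are at most $|\partial X|/(2\rho)$ of them, with probability at least $1-N^{-3}$.

When $X$ is processed in step 2, its marks are independent of the earlier decisions. Among the live positions of an item in $F_X$, only those before the first or after the last $X$-mark survive. With high probability, every item therefore retains at most $J=O(\pi^{-1}\ln N)$ live positions in every $F_X$. Fix marks with these properties.

Suppose that $F_X$ contains more than $|\partial X|/(2\rho\sigma)$ overloaded bundles. A greedy choice yields
$$t:=\lceil|\partial X|/(2\rho\sigma^2J)\rceil$$
of them such that no item is live in two. A fixed family of $t$ bundles with the latter property is entirely overloaded with probability at most $p^t$, where
$$p:=\binom{\sigma}{b}D^{-b}\le\Big(\frac{e\sigma}{Db}\Big)^b.$$
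By (1) and the choice of $b$ and $a$, our supposition has probability at most
$$\binom{|F_X|}{t}p^t\le(2e\rho\sigma^2JMp)^t\le2^{-t}\le N^{-3}.$$
If it fails, the overloaded bundles in $F_X$ contain at most $|\partial X|/(2\rho)$ positions. Now (4) and a union bound over the $O(N)$ sets of $\mathcal L$ give (2). □

*Proof of Theorem 2.5.* The subgraphs $H_i$, the retained parts of the items and the additions of step 7 form a solution in $H^+$. The first two contribute at most $b$ requests each to a bundle. Every territory and access path serves at most one request. By Lemma 2.10, the paths between hubs can be chosen with congestion $O(1)$. After applying Lemma 2.6 b), every bundle is met by at most $2b+O(u)$ requests. □

### 2.3. Sets with small boundary

In this section $K$ is a large integer. In a graph with $N$ edges, all sets with at most $z$ boundary edges can be listed in time $N^{O(z)}$, and we allow such enumerations for $z=K^{O(1)}$.

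#### 2.3.1. *Tight sets*

A *$z$-crossbar* is a family of $\nu:=z^2+5z$ connected vertex sets, its *members*, that intersect pairwise and cover each vertex at most twice. A $\nu\times\nu$ grid minor provides one: the $i$th member is the union of row $i$ and column $i$.

A set *holds* a crossbar if it contains a member. If $|\partial B|\le z$, at most $2z$ members meet both $B$ and its complement. Hence exactly one of these two sets holds the crossbar, and that set contains all but $2z$ members. A proper subset $B$ is *$z$-tight* if $|\partial B|\le z$ and $B$ holds a $z$-crossbar that no subset of $B$ with smaller boundary holds.

**Lemma 2.11.**

a) *Let $B$ be $z$-tight and place $t\le z$ endpoints on each edge of $\partial B$. They can be joined to distinct members contained in $B$ by paths in $B$ of congestion $t$. In particular, $B$ is a $3$-router.*

b) *In any proper subset $X$ we can find disjoint $z$-tight sets such that, after their contraction, every subset of $X$ with at most $z$ boundary edges induces a graph of treewidth $z^{O(1)}$.*

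*Proof.* a) Give the edges in $B$ capacity $t$, and let each member contained in $B$ absorb one unit at any of its vertices. A cut with sink side $Z\subseteq B$ has capacity at least $t|\partial Z|$ plus the number of these members not contained in $Z$. If $Z$ holds the crossbar, this is at least $t|\partial B|$ by tightness. Otherwise it is at least $\nu-2z\ge tz$. So the paths exist. Any two of them can be connected through their members, and doing so for disjoint pairs adds at most $2$ to the congestion.

b) Suppose that disjoint tight sets $B_i$ have been contracted, and that some $Z\subseteq X$ with $|\partial Z|\le z$ still contains a $\nu\times\nu$ grid minor. This gives a crossbar $\mathcal B$ in the uncontracted graph such that each $B_i$ meets at most two members. Choose $B\subseteq Z$ holding $\mathcal B$ with minimum boundary.

Consider each $B_i\subseteq Z$ in turn. If $B$ holds the crossbar of $B_i$, then so does $B\cap B_i$. Hence $|\partial(B\cap B_i)|\ge|\partial B_i|$, and submodularity gives $|\partial(B\cup B_i)|\le|\partial B|$. We replace $B$ by $B\cup B_i$. Otherwise $B_i\setminus B$ holds that crossbar, and the inequality
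$$|\partial(B\setminus B_i)|+|\partial(B_i\setminus B)|\le|\partial B|+|\partial B_i|,\tag{5}$$
valid for any two sets, gives $|\partial(B\setminus B_i)|\le|\partial B|$. We replace $B$ by $B\setminus B_i$, which still holds $\mathcal B$.

In the end $B$ is tight and splits no $B_i$. It meets all members of $\mathcal B$, so it consists of more than one vertex of the contracted graph. We replace the sets $B_i$ inside it by $B$. The contracted graph shrinks, so the process terminates, and Theorem 2.4 gives the claim. □

The next lemma will prevent congestion from accumulating in the recursion.

**Lemma 2.12.** *Let $G$ have maximum degree $4$, let $Y$ be a proper subset with $|\partial Y|\le K$, and let $t\le K$ be a positive integer. We can find disjoint $3$-routers in $Y$, called cores, with $K^{O(1)}$ boundary edges each and the following properties.*

a) *Contracting the cores in $G[Y]$ leaves a graph of treewidth $K^{O(1)}$.*

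b) *Any walks in $Y$ with endpoints on $\partial Y$ and congestion at most $t/4$ can be rerouted in $Y$, keeping their endpoints, so that the congestion is at most $t+2$ everywhere and at most $3$ inside the cores.*

*Proof.* Apply Lemma 2.11 b) to $Y$ with $z=K$, and consider one of the tight sets $B$. Among the integral flows $f$ of Lemma 2.11 a), choose one minimizing $\sum_e\max\{0,|f(e)|-1\}$. This is a minimum cost flow problem in which the first unit on an edge is free. Take optimal vertex potentials and partition $B$ into *levels* of equal potential.

By complementary slackness, an edge within a level carries at most one unit. An edge between different levels carries at least one unit towards the higher level. The flow has value at most $K^2$, so at most $K^2$ edges cross any potential threshold. Thus each level has at most $2K^2+K$ boundary edges, and contracting the levels in $G[B]$ leaves treewidth at most $K^2$. Apply Lemma 2.11 b) to each level with $z=2K^2+K$. The resulting tight sets, over all $B$, are the cores.

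a) Suppose a graph is partitioned into parts of treewidth at most $d$ with at most $d$ boundary edges, and contracting the parts leaves treewidth at most $d$. Then the graph has treewidth $O(d^2)$. To see this, replace each part in every bag by its boundary vertices, and attach a decomposition of the part with these vertices added to all bags. Apply this first to the levels of each $B$ and then to the sets $B$ in $Y$.

b) Remove the nontrivial maximal subwalks inside $B$. At most $t$ of them end at any vertex, and all their endpoints are on $\partial B$. We can therefore give each endpoint its own path of $f$ and reconnect the pairs through the crossbar. An edge $e$ in $B$ now has congestion at most $|f(e)|+2$. □

#### 2.3.2. *Partitioning into routers*

Let $W=K^{O(1)}$ be the treewidth bound of Lemma 2.11 b) for $z=K$. A proper subset $X$ is *narrow* if $|\partial X|\le K$, its vertices have degree at most $K$, and it induces treewidth at most $W$. A partition $\mathcal P$ of $X$ is *$\varepsilon$-economical* if
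$$\sum_{P\in\mathcal P}|\partial P|^{1+\varepsilon}\le|\partial X|^{1+\varepsilon}.$$
This property survives economical refinement of the parts, and it implies $|\partial P|\le|\partial X|$ for each part.

**Theorem 2.13.** *For fixed $\varepsilon\in(0,1]$, every narrow set has an $\varepsilon$-economical partition into $(\ln\ln K)^{O(1)}$-routers.*

Only existence is claimed here. We prepare the proof by three lemmas, in which we use $0.55^\varepsilon\le1-0.45\varepsilon$.

**Lemma 2.14.** *For every $\varepsilon\in(0,1]$, every proper subset has an $\varepsilon$-economical partition into $(\varepsilon/10)$-linked sets.*

*Proof.* Let $\alpha:=\varepsilon/10$ and $z:=|\partial X|$. If $X$ is not $\alpha$-linked, it splits into two sets with boundaries at most $(1+\alpha)x\le0.55z$ and $z-(1-\alpha)x$, for some $x\le z/2$. The sum of their $(1+\varepsilon)$th powers is at most
$$z^\varepsilon\big((1+\alpha)(1-0.45\varepsilon)x+z-(1-\alpha)x\big)\le z^{1+\varepsilon}.$$
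Repeat with the parts. □

**Lemma 2.15.** *For fixed $\varepsilon\in(0,1]$, every proper subset with at most $K$ boundary edges has an $\varepsilon$-economical partition into $(\varepsilon/10)$-linked fractional $q_0$-routers, where $q_0=O(\ln\ln K)$.*

*Proof.* Put $\alpha:=\varepsilon/10$ and $\delta:=\varepsilon/20$. Define $\eta$ by $6(2\eta)^\varepsilon\ln K=\delta$, and let $q_0:=8\delta^{-1}\ln(2/\eta)$. By Lemma 2.14, it suffices to find a nontrivial economical partition of an $\alpha$-linked set $X$ that is not a fractional $q_0$-router.

Let $z:=|\partial X|$ and $R:=q_0/(2z)$. By duality, there are edge lengths in $X$ of sum $1$ and disjoint pairs of boundary edges whose distances sum to more than $q_0$. Every ball of radius $R$ contains fewer than half of the $z$ endpoints. Otherwise, integrating the linkedness condition over all larger radii bounds the total distance of the endpoints from the centre by $zR+1/\alpha\le q_0$, a contradiction.

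Regard the edges as intervals. The *weight* of a ball is the length it covers, plus $1/z$ for each endpoint in it. Weights are at most $2$. As the radius grows, the weight increases at a rate of at least the number of edges leaving the ball in the current graph.

As long as the remaining graph has a ball of radius $R/2$ and weight at least $\eta$, proceed as follows. Choose a radius in $[R/2,R]$ at which the number of leaving edges is at most $(2/R)\ln(2/\eta)$ times the weight; it exists because the weight cannot exceed $2$. Remove the vertices of this ball as a part. Altogether this cuts at most $(4/R)\ln(2/\eta)=\delta z$ edges. These parts have boundary at most $0.55z$ each and at most $(1+2\delta)z$ in total.

Let $U$ be the remainder. For $Z\subseteq U$, let $\partial'Z$ be $\partial Z$ without the edges cut so far, and call $Z$ *light* if $|\partial'Z|\le2\eta z$. Balls of radius $R/2$ in $U$ have weight below $\eta$. Averaging over the radii in $[R/4,R/2]$ shows that each ball of radius $R/4$ lies in a set $Z$ with $|\partial'Z|\le4\eta/R+\eta z$, which is light.

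A ball of radius $R/8$ either is a whole component or covers length at least $R/8$. The same growing procedure, with length as weight, therefore partitions $U$ into subsets of balls of radius $R/4$ and cuts at most $(8/R)\ln(8/R)\le z\ln K$ edges.

Among all partitions of $U$ into subsets of light sets, take one that cuts the fewest edges. Then every part $P$ is itself light. Otherwise, take a light $Z\supseteq P$ as a new part and remove it from the others. This deletes at least the edges of $\partial'P$ from the union of the boundaries and inserts only those of $\partial'Z$, a contradiction. Thus $|\partial'P|\le2\eta z$ and $\sum_P|\partial'P|\le3z\ln K$.

Using $(x+y)^{1+\varepsilon}\le2(x^{1+\varepsilon}+y^{1+\varepsilon})$ for the parts in $U$, we obtain for the whole partition of $X$
$$\frac{\sum_P|\partial P|^{1+\varepsilon}}{z^{1+\varepsilon}}\le(1+2\delta)(1-0.45\varepsilon)+6(2\eta)^\varepsilon\ln K+2\delta<1.\qquad\square$$

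**Lemma 2.16.** *Every narrow set has a partition into $O(\ln\ln K)$-routers whose boundary sizes sum to at most $\exp(\ln^3K)$.*

*Proof.* In this proof, "linked" means $\frac1{10}$-linked. By Lemma 2.14, a set with at most $y$ boundary edges splits into at most $y^2$ linked sets whose boundaries are no larger. We show:

(∗) *A narrow linked set $X_0$ with $z$ boundary edges is an $O(\ln\ln K)$-router, or it can be partitioned into $K^{O(\ln\ln K)}$ sets, each a singleton or of boundary at most $z/2$.*

Alternating the two splittings for $O(\ln K)$ rounds then gives $K^{O(\ln K\ln\ln K)}$ routers with boundary at most $K$, as required.

Put $z^*:=K^2(W+1)$. Call a subset of $X_0$ *small* if its boundary is at most $z/2$. A subset of $X_0$ *has rank $0$* if it is linked, has boundary at most $z^*$, and lies in no small set. It *has rank $j$* if, in addition, it contains two disjoint sets of rank $j-1$. Let $g=\ln^{O(1)}K$ bound the group sizes of Theorem 2.2 for sets of rank $0$, and put $j^*:=\lceil\log_2(2g)\rceil$.

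*Case 1: $X_0$ has rank $j^*$.* Then there is a complete binary tree of nested sets of rank $0$, of depth $j^*$, with disjoint siblings. We pass the given pairs down this tree, keeping at most two endpoints on each boundary edge of the current set. A set $X$ divides its pairs evenly between its two children.

A child $X'$ lies in no small set. By Menger's theorem, more than $z/2$ edge-disjoint paths lead from $\partial X$ to $\partial X'$ through $X$. By (P1), the at most $z$ endpoints destined for $X'$ can be moved to these paths, at most two to each, and then along them. This costs congestion $O(1)$ per level.

A leaf receives at most $z/2^{j^*}+2$ endpoints, and its boundary has more than $z/(2g)$ groups. By (P1) we can distribute the endpoints with at most three per group, and Theorem 2.2 joins the pairs. The total congestion is $O(j^*)=O(\ln\ln K)$.

*Case 2: $X_0$ does not have rank $j^*$.* We prove by induction on $j$ that a linked set $X\subseteq X_0$ with $|\partial X|\le z^*-j(W+1)K$ that does not have rank $j$ is covered by $(2{z^*}^2)^j$ small sets and singletons.

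This is clear if $X$ lies in a small set, which settles $j=0$. Otherwise, the subsets of $X$ of rank $j-1$ are connected and intersect pairwise. By the Helly property of subtrees, one bag of a tree decomposition of $X$ of width $W$ meets them all. Remove this bag, which increases the boundary by at most $(W+1)K$. Split the rest into at most ${z^*}^2$ linked sets. None has rank $j-1$, so the induction hypothesis completes the count.

Thus $X_0$ is covered by $K^{O(\ln\ln K)}$ small sets and singletons. If two small sets overlap, (5) allows us to remove the intersection from one of them while keeping it small. Repeating this gives the partition in (∗). □

*Proof of Theorem 2.13.* We show that each part $X$ provided by Lemma 2.15 is a router of the required quality. Put
$$\alpha:=\varepsilon/10,\quad N:=\exp(\ln^3K),\quad\Lambda:=4/\alpha,\quad\kappa:=(\Lambda\ln N)^a,\quad\varepsilon':=1/\log_2(\Lambda\kappa).$$
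By Theorem 2.2, there is $q_1=(\ln\ln K)^{O(1)}$ such that all $(\varepsilon'/10)$-linked sets with boundary at most $\Lambda\kappa$ are $q_1$-routers. We take $q_1$ at least as large as the router bound of Lemma 2.16. Choose a partition of $X$ into $q_1$-routers with minimum sum of boundary sizes. Let $H$ be the subgraph induced by $X$ with these routers contracted. By Lemma 2.16, $H$ has at most $N$ edges.

Consider a cut of $H$ with $s\le\kappa$ edges. Since $X$ is $\alpha$-linked, one side $Z$ satisfies $|\partial Z|\le s+s/\alpha\le\Lambda s/2$ in the whole graph. Lemma 2.14 with $\varepsilon'$ partitions $Z$ into $q_1$-routers of total boundary at most $|\partial Z|^{1+\varepsilon'}\le2|\partial Z|\le\Lambda s$. By minimality, $Z$ has volume at most $\Lambda s$ in $H$. So $H$ satisfies (3).

Any disjoint pairs of boundary edges of $X$ have a fractional routing of congestion $q_0$ in $H$. Theorem 2.5 with $u=1$ gives paths of congestion $O(q_0+\ln\kappa)=O(\ln\ln K)$. By (P2), expanding the routers increases the congestion by a factor of at most $2q_1$. □

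### 2.4. Approximating the integral optimum

If $\mathrm{OPT}>\ln m$, the algorithm of [3] has congestion $O(\mathrm{OPT})$. We run it, run the algorithm below for every integer $C\le\ln m$, abandon unsuccessful runs, and return the best solution. For the analysis we may assume $C=\mathrm{OPT}\le\ln m$.

First we reduce the degrees. A vertex $v$ is a terminal of $k_v\le C\deg(v)$ requests. Replace it by a square grid with $\deg(v)+k_v$ rows, and give each incident edge and each of these terminals the first vertex of a row of its own. A request that uses the $j$th of these objects can take row $j$ and column $j$, so the optimum remains at most $C$. Contracting the grids maps solutions back. From now on $G$ has maximum degree $4$ and $m^{O(1)}$ edges.

Put $\varepsilon:=1/(2a)$ and $K:=\lceil\ln^{3a}m\rceil$. Let $q=(\ln\ln\ln m)^{O(1)}$ be six times an integer router bound from Theorem 2.13.

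For a router $Y$, list $\partial Y$ in the order of a walk around a spanning tree of $G[Y]$. Cut the list into *sections* of $q$ to $2q$ edges, or take a single section if it is shorter. The subwalks that join consecutive edges within the sections have total congestion at most $2$.

**Lemma 2.17.** *There is an integer $b=O(\gamma(qC,\ln\ln m))$, $b\ge qC$, with the following property. Let $X\subseteq V$, $|X|\ge2$ and $v\in X$. We can partition $X\setminus\{v\}$ into $q$-routers with at most $K$ boundary edges each. In the graph obtained by contracting these routers and $V\setminus X$ (if nonempty), we can find a solution in which each edge and each section is used by at most $b$ requests. All this, as well as routing in the routers, takes time $\exp(\ln^{O(1)}m)$.*

*Proof.* Contract the $K$-tight sets that Lemma 2.11 b) finds in $X\setminus\{v\}$. Now every subset of $X\setminus\{v\}$ with boundary at most $K$ is narrow.

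Start with the partition into singletons. Suppose some union $Z$ of parts has $|\partial Z|\le K$, while the boundary sizes of its parts sum to more than $K^\varepsilon|\partial Z|$. Then replace these parts by a partition of $Z$ as in Theorem 2.13. The sum of all boundary sizes decreases, so the process ends after polynomially many steps. To find the new partition, try all sets of at most $K^2$ edges to cut, and test the components by dynamic programming for all pairings of their boundary edges. After expanding the tight sets, the final parts are $q$-routers by (P2).

Contract the final parts and $V\setminus X$, and subdivide every edge once. Call the result $H$. The half-edges of a section at its router form a bundle, and every other half-edge is a bundle by itself.

Consider a cut of $H$ with $1\le s\le K-4$ edges. Take the side that avoids the contracted set $V\setminus X$, or that avoids $v$ if $X=V$. The routers on this side form a set with at most $s+4\le5s$ boundary edges, so their volume is at most $5K^\varepsilon s$. Including $v$ and the subdivision vertices, the side has volume at most $30K^\varepsilon s$.

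For $\Lambda=30K^\varepsilon$ and $N=m^{O(1)}$ we have $\kappa=(30\ln N)^aK^{1/2}\le K-4$. Hence (3) holds, and Theorem 2.5 with $u=2q$ gives the solution. □

The algorithm builds a tree of nested sets whose nodes are alternately cores and routers. For a node $X$, let $G_X$ be the graph obtained by contracting each child of $X$ and contracting $V\setminus X$, if nonempty, to an *outer vertex*. Solutions in $G_X$ are pruned to trees whose leaves are terminals. Put $t:=200b$, and note that $t\le K$.

**Algorithm 2.18** (ApproximateMulticast).

1. Let $V$ be the top node and treat it as a core. Build the tree recursively.
   - For a core $X$ with $|X|\ge2$, Lemma 2.17 provides the children and a solution $\mathcal T_X$ in $G_X$. Singleton cores need no work.
   - For a router $Y$, the children are the cores of Lemma 2.12 with parameter $t$. Compute a solution $\mathcal T_Y$ of congestion at most $C$ in $G_Y$ by dynamic programming.
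2. Visit the other nodes $X$ from the top down.
   - For each request $i$, let $I_i(X)$ be the set of edges of $\partial X$ that it uses in $\mathcal T_X$ or in the solution of the parent. Connect the endpoints on these edges by walks in $X$, called *links*, as described in the proof below.
   - If $X$ is a router node, apply Lemma 2.12 b) to the maximal subwalks in $X$ of all links created so far.
3. Give request $i$ its links and, for every node $X$, the edges of $G[X]$ that it uses in $\mathcal T_X$.

*Proof of Theorem 2.1.*

*Feasibility.* We show from the bottom up that, for each node $X$, the terminals in $S_i\cap X$ and the endpoints on $I_i(X)$ lie in one component of the output for request $i$. This is trivial for singletons. By induction, within each child of $X$ the terminals and the ends of the edges used in $\mathcal T_X$ are connected. So the tree of request $i$ in $\mathcal T_X$ can be followed in the output through every vertex except the outer one.

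If the tree avoids the outer vertex, then $S_i\subseteq X$. In that case the parent's solution uses no edge for this request, so $I_i(X)$ is empty and we are done. Otherwise every terminal in $X$ is connected to an endpoint on $I_i(X)$, and these endpoints are connected by the links. Rerouting does not change the endpoints of a link. At the top node we obtain that $S_i$ is connected.

*Congestion.* We maintain the invariant that, when a core is reached in step 2, the earlier links have congestion at most $3$ inside it.

For a core $X$, each boundary edge lies in $I_i(X)$ for at most $b+C\le2b$ requests. Arrange each $I_i(X)$ in a chain of pairs. Since $X$ is a $3$-router, (P2) gives links of congestion at most $24b$.

For a router $Y$, each section meets $I_i(Y)$ for at most $b+2qC\le3b$ requests. Give each of these requests the subwalks that connect the whole section, at congestion at most $6b$. Then arrange the sections met by each request in a chain of pairs. A section receives at most $6b$ endpoints. They may be placed on any of its edges, so we spread them evenly, with at most $\lceil6b/q\rceil\le7b/q$ per edge. By (P2), these pairs can be routed with congestion $14b$.

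Thus all links together have congestion at most $3+24b+20b\le t/4$ in $Y$. Their maximal subwalks in $Y$ end on $\partial Y$, because a boundary edge of an ancestor that has an end in $Y$ also lies in $\partial Y$. Lemma 2.12 b) therefore applies. It leaves congestion at most $t+2$ in $Y$ and establishes the invariant for the children of $Y$. Later steps change the congestion in $Y$ only inside these children.

In step 3, an edge is taken from $\mathcal T_X$ only for the deepest node $X$ that contains both its ends. Its total congestion is therefore at most
$$b+t+2=O(\gamma(q\,\mathrm{OPT},\ln\ln m)).$$
Since $\gamma(\mu,\ln\ln m)/\mu$ decreases in $\mu$, this is
$$\mathrm{OPT}\cdot O(\gamma(q,\ln\ln m))=\mathrm{OPT}\cdot O(\ln\ln m/\ln\ln\ln m).$$

*Running time.* Nodes of equal depth are disjoint, and the sets lose a vertex at least every second level. So there are polynomially many nodes. For a router $Y$, the graph $G_Y$ has treewidth and maximum degree $K^{O(1)}$ by Lemma 2.12, and its optimum is at most $C$. Moreover $k\le mC$. Each enumeration and each dynamic program therefore takes time $m^{K^{O(1)}}=\exp(\ln^{O(1)}m)$. □
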